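# Score-Based Wirtinger Flow for Phase Retrieval with Arbitrary Noise and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a signal can be recovered from Gaussian phaseless measurements that pass through an arbitrary noise channel and are then partly overwritten by an adversary. We identify a scalar function of the channel, a smoothed and clipped Fisher information, that governs the answer. A Wirtinger flow type algorithm converges linearly to the corresponding accuracy, provided only that the channel permits spectral initialization. Up to constant factors in the sample size and the corruption level, the algorithm is as accurate as every estimator, efficient or not, that is stable under miscalibration of the sensing vectors. For channels with monotone likelihood ratio, under a mild condition, it is minimax optimal among all estimators. The bounds are nonasymptotic. For example, with $m$ measurements in dimension $n$, uniform noise of size $\delta$ and corruption level $\alpha$, the optimal error is of order $\delta(n/m+\alpha)$.

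## 1 Introduction

Phase retrieval asks for a signal $\mathbf x^*\in\mathbb R^n$ given the magnitudes

$$|\langle\mathbf a_i,\mathbf x^*\rangle|,\qquad 1\le i\le m. \tag{1.1}$$

A detector does not report these numbers exactly. It adds noise, counts photons, quantizes or saturates, and some of its readings are simply wrong.

Chen, Wang, Zhang and Gu (2017) studied bounded noise together with sparse arbitrary corruption. Their goal was a gradient method that attains the optimal statistical precision from $O(n)$ measurements at no extra computational cost. Their error bound is proportional to the size of the noise. That is the right order for worst-case noise. For random noise the attainable error is much smaller, and it depends on the noise law and on how that law interacts with the corruption.

In this paper we pursue the same goal for a general noise channel. The main contributions are as follows.

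- For every channel we define an information profile $\Psi$ and a critical radius $r^*$. We give an algorithm that reaches error $r^*$, halving its error bound with each pair of matrix-vector products. No smoothness, moment or shape assumption is needed.

- We prove a converse for every channel. Suppose some estimator has error $r$, and its error grows at most linearly when the sensing vectors are miscalibrated. Then our algorithm also has error $r$, after a constant-factor change in the sample size and the corruption level. Unlimited computation therefore gains only constants for stable estimators.

- For monotone channels we remove the stability requirement. This gives exact minimax rates, including cases where the rate is polynomially larger than the sum of the noise-only and corruption-only rates. We also show that a fixed channel need not be known when $n$ is large.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{dist}(\mathbf x,\mathbf x')=\min_\pm\|\mathbf x\pm\mathbf x'\|$. The projection onto $\mathbf v^\perp$ is $\Pi_{\mathbf v}$. The matrix $\mathbf A$ has rows $\mathbf a_i^\top$, and $\mathbf A_S$ keeps the rows in $S$. The standard normal density is $\varphi$, and $\mathrm{clip}_\lambda$ is the projection onto $[-\lambda,\lambda]$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are universal.

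**Organization.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the algorithm and Section 5 the main theory. Section 6 outlines the proofs and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

Wirtinger flow (Candès et al., 2015) and its truncated variant (Chen and Candès, 2015) combine spectral initialization with gradient steps. Sparse corruption was treated by Zhang et al. (2016), Chen et al. (2017), Hand (2017), Duchi and Ruan (2019) and Huang et al. (2023). It is now known that $O(n)$ measurements suffice against a constant fraction of outliers. Das and Batra (2026) also allow heavy tails and corrupted sensing vectors. Optimal rates have been found one noise model at a time. Examples are Gaussian noise (Lecué and Mendelson, 2013), local rates for Gaussian, Laplace and Cauchy noise (arXiv:2612.48858), and one-bit measurements up to logarithms (Chen and Yuan, 2024).

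For general channels, our initialization is the preprocessed spectral method of Lu and Li (2020) and Mondelli and Montanari (2019). When no preprocessing works, Damian et al. (2024) give evidence that efficient algorithms need superlinearly many samples. The closest theory to ours is that of approximate message passing (Rangan, 2011; Barbier et al., 2019). Without clipping, our score is its output denoiser and $\Psi$ is the quantity driving its state evolution, up to scaling. Celentano et al. (2020) prove its optimality among first-order methods with a bounded number of iterations. Those results are asymptotic, with $m/n$ and the channel fixed and no adversary. Ours give up exact constants, but are nonasymptotic, allow corruption, and compare with estimators of any computational form. Stability as an obstruction to algorithms is familiar from the overlap gap property (Gamarnik, 2021).

Several ingredients come from statistics. Clipped scores go back to Huber (1964). Smoothed Fisher information was used for location estimation by Gupta et al. (2022). Compton and Valiant (2025) study when Hellinger two-point rates are attainable in one dimension. Noise-adaptive linear regression is studied by Feng et al. (2024) and Compton and Schramm (2026). Our rule for choosing a score is a form of denoising score matching (Vincent, 2011). Diakonikolas et al. (2026) combine contamination with Fano's inequality in Gaussian regression, as we do in one case of our lower bound.

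## 3 Problem Setup

**Measurements.** A *channel* is any Markov kernel $(P_t)_{t\ge0}$ from $[0,\infty)$ to $\mathbb R$. We absorb the scale of the signal into the channel and take $\|\mathbf x^*\|=1$. Let $\mathbf a_i\sim N(\mathbf 0,\mathbf I_n)$ and $\xi_i\sim N(0,1)$ be independent. The clean measurements are drawn independently as

$$y_i^0\sim P_{|z_i|},\qquad z_i=\sqrt{1-\sigma^2}\,\mathbf a_i^\top\mathbf x^*+\sigma\xi_i. \tag{3.1}$$

The usual model is $\sigma=0$. A *miscalibration* $\sigma\in(0,1/2]$ means that the true sensing vectors are $\sqrt{1-\sigma^2}\,\mathbf a_i+\sigma\mathbf a_i'$, with independent Gaussian $\mathbf a_i'$ that we do not see.

**Corruption.** An adversary who sees $\mathbf x^*$, $\mathbf A$ and $\mathbf y^0$ replaces the measurements in a set $S$ by arbitrary values. We observe $\mathbf A$ and the resulting $\mathbf y$. The adversary is *$\alpha$-admissible* if

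$$|S|\le\alpha m,\qquad \|\mathbf A_S\Pi_{\mathbf x^*}\|\le3(\sqrt{\alpha m}+\sqrt n). \tag{3.2}$$

By Lemma C.1, (3.2) holds with probability at least $1-e^{-2n}$ in both of the following cases.

- $|S|\le\alpha m$, and the locations are chosen from $\mathbf x^*$ and $(z_i,y_i^0)_{i\le m}$ alone. The values may depend on everything.
- The locations also depend on everything, and $|S|\le\alpha'm$ with $\alpha'\log(e/\alpha')\le\alpha$. This case uses a union bound over $S$.

Thus, if the adversary is limited only in the number of corruptions, our upper and lower bounds differ by one logarithm in the corruption level.

**Definition 3.1.** An estimator is *$(r,L)$-stable* if
$$\mathbb P\{\mathrm{dist}(\widehat{\mathbf x},\mathbf x^*)\le r+L\sigma\}\ge2/3$$
for every $\sigma\in[0,1/2]$, every unit $\mathbf x^*$ and every $\alpha$-admissible adversary. It may know the channel, $\alpha$ and $\sigma$, and may use unlimited computation. The *minimax error* is the infimum of the $r$ that are attainable when only $\sigma=0$ is required.

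**The information profile.** Throughout, let
$$\kappa=\frac nm,\qquad \beta=\alpha+\kappa,\qquad \lambda=\frac\kappa\beta,\qquad \theta_0=\frac1{\sqrt{\log(1/\beta)}},\qquad N(u)=\min\{u^2,\lambda|u|\}.$$
We always assume that $\beta$ is below a small universal constant.

For $\theta\in(0,1)$ put $\rho_\theta=\sqrt{1-\theta^2}$. Consider the scalar experiment in which $s,g$ are independent standard normals, $z=\rho_\theta s+\theta g$, and $y\sim P_{|z|}$. Define

$$h_\theta(y,s)=\mathbb E[g\mid y,s],\qquad T_\theta=\mathrm{clip}_\lambda(h_\theta),\qquad \Psi(\theta)=\mathbb E\,N(h_\theta). \tag{3.3}$$

Then $\mathbb E T_\theta^2\le\mathbb E[T_\theta g]=\Psi(\theta)$. Informally, $s$ is the prediction made by an estimate with error $\theta$, and $\Psi(\theta)$ measures what one measurement says about the part that is still unknown. The *critical radius* at level $b>0$ is

$$r^*(b)=\sup\{\theta\in(0,\theta_0]:\Psi(\theta)\le b\kappa\},\qquad \sup\emptyset=0. \tag{3.4}$$

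## 4 The Proposed Algorithm

The algorithm uses two finite dictionaries. The first, $\mathcal T_0$, consists of functions $T(y)\in[-1,1]$. Its *contrast* is
$$\eta=\max_{T\in\mathcal T_0}\mathbb E[T(y)(z^2-1)].$$
The second, $\mathcal T$, consists of functions $T(y,s)\in[-\lambda,\lambda]$. Let $K\ge1$ be the number of iterations and $r_k=2^{-k-1}\theta_0$. We call $\mathcal T$ *adequate* if, for each $\theta\in[r_K,\theta_0]$, it contains a $T$ with $\mathbb E|T-T_\theta|\le\kappa^2$ in the scalar experiment at $\theta$.

For a known channel, take $\mathcal T_0=\{\mathrm{sgn}\,\mathbb E[z^2-1\mid y]\}$, and let $\mathcal T$ consist of the $T_\theta$ on a geometric grid of ratio $1+c\kappa^2$. This dictionary is adequate by Lemma C.4 and has size $O(K/\kappa^2)$.

We write $[\mathbf v]_r$ for the result of normalizing $\mathbf v$, rounding to the lattice $\frac r{2\sqrt n}\mathbb Z^n$, and normalizing again. Below, $C_1$ is a universal constant.

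---

**Algorithm 1** Score-Based Wirtinger Flow

**Input:** $\mathbf A$, $\mathbf y$, $\alpha$, dictionaries $\mathcal T_0$ and $\mathcal T$, number of iterations $K$.

*Stage I: Initialization*

1. Choose $T\in\mathcal T_0$ to maximize the top eigenvalue of $\mathbf Y(T)=\frac1m\sum_iT(y_i)(\mathbf a_i\mathbf a_i^\top-\mathbf I)$.
2. Set $\mathbf v_0=[\widetilde{\mathbf x}]_{r_0}$, where $\widetilde{\mathbf x}$ is the corresponding eigenvector. Draw fresh independent $\zeta_i\sim N(0,1)$.

*Stage II: Gradient steps.* For $k=0,\dots,K-1$, with $\mathbf v=\mathbf v_k$ and $r=r_k$:

3. Set $s_i=\rho_r\mathbf a_i^\top\mathbf v+r\zeta_i$ and $w_i=r\mathbf a_i^\top\mathbf v-\rho_r\zeta_i$.
4. Choose $T\in\mathcal T$ to maximize $F(T)=\frac1m\sum_i(T_iw_i-T_i^2/8)$, where $T_i=T(y_i,s_i)$.
5. If $F(T)<C_1\kappa$, stop and output $\mathbf v$. Otherwise set
$$\widetilde{\mathbf v}=\mathbf v+r\,\frac{\Pi_{\mathbf v}\sum_iT_i\mathbf a_i}{\sum_iT_iw_i},\qquad \mathbf v_{k+1}=[\widetilde{\mathbf v}]_{r_{k+1}}.$$

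**Output:** $\mathbf v_K$.

---

**Initialization Stage.** Without corruption, $\mathbb E\mathbf Y(T)$ is a multiple of $\mathbf x^*\mathbf x^{*\top}$. Positive contrast is available exactly when $\mathbb E[z^2\mid y]$ is not constant.

**Gradient Stage.** The noise $\zeta_i$ gives the prediction an artificial error of known size and direction. The denominator in Step 5 measures how strongly the score responds to this known error, and the numerator measures its response to the unknown error. Their ratio estimates the unknown error, so there is no step size to tune. Rounding confines each iterate to a fixed set of $e^{O(n)}$ points, which lets us reuse all the data in every iteration.

## 5 Main Theory

**Theorem 5.1.** There are universal constants $c_0,C_0,C_1$ with the following property. Let the channel be arbitrary, let $\mathcal T$ be adequate, and suppose that $\eta>0$ and $\beta\log(1/\beta)\le c_0\eta^2$. For every unit $\mathbf x^*$, every $\sigma\in[0,1/2]$ and every $\alpha$-admissible adversary, the output of Algorithm 1 satisfies

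$$\mathrm{dist}(\widehat{\mathbf x},\mathbf x^*)\le\max\Big\{\underbrace{2^{-K}}_{\text{optimization}},\ \underbrace{r^*(C_0)}_{\text{noise and corruption}},\ \underbrace{\sigma}_{\text{miscalibration}}\Big\}$$

with probability at least $1-C(|\mathcal T_0|+K|\mathcal T|)e^{-n}$.

**Remark 5.2.** For constant contrast, the hypothesis asks only that $m\ge Cn$ and $\alpha\le c$. The channel may vary with $m$ and $n$, and $\sigma$ need not be known. For a known channel, Stage I takes $O(\log n)$ power iterations. Each later iteration takes two matrix-vector products and evaluates $O(\kappa^{-2})$ scalar scores on the data, since the proof uses only the $T_\theta$ with $\theta\asymp r_k$. For $m=O(n)$ and unit-cost score evaluations, the running time is $O(mn(\log n+K))$.

The next theorem shows that the same radius limits every stable estimator.

**Theorem 5.3.** Let the channel be arbitrary. Suppose that $n\ge C$, $L\ge1$ and $\theta_0\le1/(16L)$. Then every $(r,L)$-stable estimator has
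$$r\ge r^*(c/L^6).$$

**Corollary 5.4.** Under the hypotheses of Theorems 5.1 and 5.3, suppose that an $(r,L)$-stable estimator exists for $m$ measurements and corruption level $\alpha$. Let $J=\lceil CL^6\rceil$. With $Jm$ measurements, corruption level $\alpha/J$ and a dictionary adequate for these parameters, Algorithm 1 has error at most $\max\{2^{-K},r,\sigma\}$, with the probability given in Theorem 5.1.

**Remark 5.5.** Stability is a weak requirement. For instance, take $\alpha=0$ and an estimator that is $L$-Lipschitz in $\mathbf A/\sqrt m$ for the spectral norm. With high probability, miscalibration increases its error by at most $4L\sigma$.

Some such requirement is needed. If additive noise takes finitely many values and $\alpha=\sigma=0$, exhaustive search recovers $\pm\mathbf x^*$ exactly once $m>n$, however closely the noise approximates a continuous law. See Song et al. (2021) for lattice algorithms and hardness results in a related model. Theorem 5.3 makes no claim about unstable algorithms of this kind.

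For many channels stability costs nothing. Call a channel *monotone* if $dP_{t'}/d(P_t+P_{t'})$ has a nondecreasing version whenever $t<t'$. This covers log-concave noise added to the amplitude or the intensity, Poisson counts, and their quantized or saturated versions. For laws with densities $p,q$, put

$$D(P,Q)=\int\Lambda(p,q),\qquad \Lambda(p,q)=\min\Big\{\frac{(p-q)^2}{p+q},\ \lambda|p-q|\Big\}.$$

Define
$$d_j(r)=D(P_{jr},P_{(j+1)r}),\qquad \Delta(r)=r\sum_{1\le j\le4/r^2}d_j(r)\varphi(jr).$$

**Theorem 5.6.** Let the channel be monotone, $n\ge C$ and $0<r\le\theta_0$.

(a) $\Psi(r)\ge c\Delta(r)$.

(b) If $\Delta(r)+rd_0(r)\le c\kappa$, the minimax error is at least $r/4$.

Consequently, if $rd_0(r)\le\Gamma\Delta(r)$ for some $\Gamma\ge1$ and all $r\le\theta_0$, the minimax error is at least $r^*(c/\Gamma)/4$.

The last condition says that the darkest measurements do not carry most of the information. It holds for log-concave additive noise on the amplitude, where all the $d_j(r)$ are equal.

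We now return to bounded noise, the setting of Chen et al. (2017).

**Corollary 5.7.** Let $y_i^0=|z_i|+\epsilon_i$ with i.i.d. noise, independent of everything else, and $|\epsilon_i|\le\delta\le1$. Then constant contrast is available, and the following hold.

(i) For every noise law, $r^*(C_0)\lesssim\delta(\sqrt{n/m}+\alpha)$.

(ii) Suppose the noise density is proportional to $(\delta^2-\epsilon^2)_+^\gamma$ on $[-\delta,\delta]$, with $0\le\gamma<1$. If $n\ge C$, $\beta\le c_\gamma$ and $m/\delta\le e^{n/4}$, the minimax error is

$$\asymp_\gamma\ \delta\Big(\beta+\beta^{\frac{1-\gamma}{1+\gamma}}\kappa^{\frac\gamma{1+\gamma}}\Big),$$

and Algorithm 1 attains it.

**Remark 5.8.** For uniform noise the rate is $\delta(n/m+\alpha)$. For semicircular noise ($\gamma=1/2$), it is $\delta\kappa^{2/3}$ without corruption and tends to $\delta\alpha$ as $m\to\infty$. At $\alpha=\kappa^{2/3}$, however, it is $\delta\kappa^{5/9}$. The costs of noise and corruption are therefore not additive.

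**Corollary 5.9.** Fix a channel for which $\mathbb E[z^2\mid y]$ is not constant. Fix $K$, $\kappa$ and $\alpha$, with $\beta$ below a constant depending on the channel. There are dictionaries *not depending on the channel* for which Algorithm 1 runs in polynomial time and satisfies the error bound of Theorem 5.1 with probability tending to one as $n\to\infty$.

## 6 Proof Sketch of the Main Theorems

### 6.1 Robust Initialization

In this subsection and the next, the hypotheses of Theorem 5.1 are in force. Let
$$\mathcal V_k=\{[\mathbf v]_{r_k}:\|\mathbf v\|=1,\ \mathrm{dist}(\mathbf v,\mathbf x^*)\le r_k/4\}.$$
These sets do not depend on the data.

**Lemma 6.1.** We have $|\mathcal V_k|\le2\cdot7^n$, and $\mathrm{dist}(\mathbf v,\mathbf x^*)\le r_k$ for all $\mathbf v\in\mathcal V_k$. Moreover, $\mathbf v_0\in\mathcal V_0$ with probability at least $1-C|\mathcal T_0|e^{-n}$.

### 6.2 Convergence Analysis

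First, any score that passes the test in Step 5 gives a good step.

**Lemma 6.2.** With probability at least $1-CK|\mathcal T|e^{-n}$, the following holds for all $k<K$, $\mathbf v\in\mathcal V_k$ and $T\in\mathcal T$. If $F(T)\ge C_1\kappa$, then $[\widetilde{\mathbf v}]_{r_{k+1}}\in\mathcal V_{k+1}$.

Second, some score passes the test above the critical radius. This needs concentration at level $e^{-Cn}$, although the posterior of $g$ can be very spread out for a general channel. The following inequality provides it.

**Lemma 6.3.** For every channel and $\theta\le\theta_0$, we have $\mathbb E[T_\theta^2e^{|g|}]\lesssim\Psi(\theta)+\kappa$.

**Lemma 6.4.** With probability at least $1-CKe^{-n}$, we have $\max_{T\in\mathcal T}F(T)\ge C_1\kappa$ for all $k<K$ with $r_k>\max\{r^*(C_0),\sigma\}$ and all $\mathbf v\in\mathcal V_k$.

### 6.3 Lower Bounds

Let $W_\omega$ be the law of $y_i^0$ given $\mathbf a_i^\top\mathbf x^*=\omega$. For $0<R\le1/2$ and independent standard normals $s,g$, put
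$$\mathcal I(R)=\mathbb E\big[(1+R^2s^2)(1+g^2)\,D(W_{\rho_Rs+Rg},W_{\rho_Rs})\big].$$

**Lemma 6.5.** There is a universal $\varepsilon>0$ such that the following holds for $n\ge C$. If $\mathcal I(R)\le\varepsilon\kappa$, then for every estimator there are a unit $\mathbf x^*$ and an $\alpha$-admissible adversary for which $\mathbb P\{\mathrm{dist}(\widehat{\mathbf x},\mathbf x^*)\le R/4\}\le1/2$.

Either miscalibration or monotonicity lets us bound $\mathcal I$.

**Lemma 6.6.** For every channel, if $0<\sigma\le\theta_0$ and $\sigma\le R\le1/2$, then
$$\mathcal I(R)\lesssim(R/\sigma)^6\Psi(\sigma)+\beta^2\kappa.$$

**Lemma 6.7.** For a monotone channel, $\sigma=0$ and $r\le\theta_0$,
$$\Delta(r)\lesssim\Psi(r),\qquad \mathcal I(r)\lesssim\Delta(r)+rd_0(r)+\beta^2\kappa.$$

## 7 Conclusions and Future Work

Once spectral initialization is possible, the profile $\Psi$ determines the precision of stable robust phase retrieval, and a gradient method attains that precision. We have treated real signals and have not optimized constants. It remains open to extend the theory to complex and structured measurements, and to determine the exact cost of fully adaptive corruption locations.

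## A Proofs of the Results in Section 5

### A.1 Theorem 5.1

Work on the events of Lemmas 6.1, 6.2 and 6.4. By induction, every iterate that is produced satisfies $\mathbf v_k\in\mathcal V_k$, so its error is at most $r_k$. If the algorithm stops at some $k<K$, Lemma 6.4 gives $r_k\le\max\{r^*(C_0),\sigma\}$. Otherwise the error is at most $r_K\le2^{-K}$. ∎

### A.2 Theorem 5.3, Corollary 5.4 and Theorem 5.6

Take any $\sigma\in(0,\theta_0]$ with $\Psi(\sigma)\le c\kappa/L^6$, and set $R=8L\sigma\le1/2$. For small $c$ and $\beta$, Lemma 6.6 gives $\mathcal I(R)\le\varepsilon\kappa$. Lemma 6.5 then forces $r+L\sigma>2L\sigma$, so $r>\sigma$. Taking the supremum over $\sigma$ proves Theorem 5.3.

Replacing $(m,\alpha)$ by $(Jm,\alpha/J)$ divides $\kappa$ and $\beta$ by $J$, decreases $\theta_0$, and leaves $\lambda$ and $\Psi$ unchanged. If $C_0/J\le c/L^6$, the new value of $r^*(C_0)$ is at most the old value of $r^*(c/L^6)$, which is at most $r$. This proves Corollary 5.4.

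Theorem 5.6 follows directly from Lemmas 6.5 and 6.7. ∎

### A.3 Corollary 5.7

For $u\ge0$ we have $\mathbb E[(z^2-1)\mathbf 1\{|z|>u\}]=2u\varphi(u)$. Hence $\mathbf 1\{y>2\}$ has contrast at least $6\varphi(3)$.

(i) Let $b=\max\{\delta,\theta\}$ and
$$U=\mathrm{sgn}(s)\,\mathbf 1\{|s|\ge1\}\,\mathrm{clip}_1\Big(\frac{y-\rho_\theta|s|}{2b}\Big).$$
Fix the noise and $s\ge1$, and compare the values of $U$ at $g>0$ and at $-g$. Their difference is nonnegative, and equals $\theta g/b$ when $g\le1$. Negative $s$ is symmetric. Therefore $\mathbb E|h_\theta|\ge\mathbb E[Ug]\gtrsim\theta/b$, and (C.4) gives $\Psi(\theta)\gtrsim N(\theta/b)$. Thus $\Psi(\theta)>C_0\kappa$ once $\theta/b\ge C(\sqrt\kappa+\beta)$. Since $\beta$ is small, this proves (i).

(ii) The density is log-concave, so the channel is monotone. All $d_j(r)$ are equal, so $\Delta(r)\asymp d_0(r)$. Rescale by $\delta$ and put $\varrho=r/\delta$. For $\varrho\ge1/4$ we have $d_0\asymp_\gamma\lambda$.

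For $\varrho<1/4$, the points within $2\varrho$ of an endpoint of the support contribute $\asymp_\gamma\lambda\varrho^{1+\gamma}$. For $\gamma=0$ nothing else contributes. For $\gamma>0$, at distance $x\in[2\varrho,1/2]$ from an endpoint, the two densities are of order $x^\gamma$ and their difference is of order $\varrho x^{\gamma-1}$. The central part contributes $O_\gamma(N(\varrho))$. Hence
$$d_0\asymp_\gamma\lambda\varrho^{1+\gamma}+\mathbf 1\{\gamma>0\}\int_\varrho^1\min\{\varrho^2x^{\gamma-2},\lambda\varrho x^{\gamma-1}\}\,dx\asymp_\gamma\lambda\varrho\min\{1,(\varrho/\lambda)^\gamma\}.$$
The last expression grows at least linearly in $\varrho$. It equals $\kappa=\lambda\beta$ at $\varrho=\max\{\beta,(\beta\lambda^\gamma)^{1/(1+\gamma)}\}$, which is the stated rate divided by $\delta$, up to a factor of two. Now apply Theorem 5.6, and Theorem 5.1 with $K=\lceil\log_2(m/\delta)\rceil$. ∎

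### A.4 Corollary 5.9

Let $j=\lfloor(\log_2n)/10\rfloor$. Let $\mathcal T_0$ consist of the functions $\pm\mathbf 1\{y\ge u\}$ with $u\in2^{-j}\mathbb Z\cap[-j,j]$. A nonzero finite signed measure cannot vanish on all dyadic half-lines, so the contrast is bounded below for large $n$.

Let $\mathcal T$ consist of the functions that vanish outside $[-j,j)^2$, are constant on half-open dyadic squares of side $2^{-j}$, and take values in $\lambda2^{-j}\mathbb Z\cap[-\lambda,\lambda]$. Then $\log|\mathcal T|=o(n)$, and Step 4 separates over the squares.

These classes increase with $j$. For any Borel probability measure on $\mathbb R^2$, their union is $L^1$-dense among functions bounded by $\lambda$. By Lemma C.4 and compactness of $[r_K,\theta_0]$, the dictionary is adequate for large $n$. Theorem 5.1 now applies. ∎

## B Proofs of the Technical Lemmas in Section 6

We begin with two preliminary facts. First, by Lemma C.1, a union bound over $S$, and the independence of $\boldsymbol\zeta$ and $S$, with probability at least $1-2e^{-n}$,

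$$\|\mathbf A_S\mathbf x^*\|\lesssim\sqrt{\beta m}/\theta_0,\qquad \|\boldsymbol\zeta_S\|\lesssim\sqrt{\beta m}. \tag{B.1}$$

We assume (B.1) in the proofs of Lemmas 6.1, 6.2 and 6.4.

Second, consider the scalar experiment at $\theta$, and let $\mu$ be the law of $y$. Given $s$, the density of $y$ with respect to $\mu$ is
$$f_y(s)=\int\frac{\varphi((z-\rho_\theta s)/\theta)}{\theta\varphi(z)}\,\mathbb P(dz\mid y)=\int\frac{\varphi((s-\rho_\theta z)/\theta)}{\theta\varphi(s)}\,\mathbb P(dz\mid y).$$
This function is positive, smooth in $s$, and at most $1/(\theta\varphi(s))$. Put $\ell=\theta/\rho_\theta$. Shifting $s$ by $u\ell$ multiplies the first integrand by $e^{ug-u^2/2}$, where $g=(z-\rho_\theta s)/\theta$. Therefore

$$\mathbb E[e^{ug}\mid y,s]=e^{u^2/2}\frac{f_y(s+u\ell)}{f_y(s)},\qquad h_\theta(y,s)=\ell\,\frac{f_y'(s)}{f_y(s)}. \tag{B.2}$$

We will also use $\mathbb E[|h_\theta|\mid s]\le\mathbb E|g|\le1$, and $e^{-1/\theta^2}\le\min\{\beta,\theta^2\}$ for $\theta\le\theta_0$.

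### B.1 Proof of Lemma 6.1

Rounding moves a vector by at most $r_k/4$. So the lattice point lies within $r_k/2$ of $\pm\mathbf x^*$, and normalizing at most doubles this distance. In lattice units, the unit cubes around these points lie in two balls of radius $1.5\sqrt n$. Each ball has volume at most $(1.5\sqrt{2\pi e})^n\le7^n$.

For clean data,
$$\mathbb E\mathbf Y(T)=(1-\sigma^2)\,\mathbb E[T(y)(z^2-1)]\,\mathbf x^*\mathbf x^{*\top}.$$
For each unit $\mathbf u$, the variables $T(y_i^0)((\mathbf a_i^\top\mathbf u)^2-1)$ have bounded subexponential norm. Bernstein's inequality and a $1/4$-net bound the spectral deviation by $C\sqrt\kappa$, with probability at least $1-e^{-n}$ for each $T$.

By (3.2) and (B.1), corruption changes $\mathbf Y(T)$ by at most
$$2(\|\mathbf A_S\|^2+|S|)/m\lesssim\beta\log(1/\beta).$$
The total perturbation is thus $O(\sqrt\beta)$. For the selected $T$, the coefficient of $\mathbf x^*\mathbf x^{*\top}$ is then at least $3\eta/4-C\sqrt\beta\ge\eta/2$. The Davis–Kahan theorem gives $\mathrm{dist}(\widetilde{\mathbf x},\mathbf x^*)\le C\sqrt\beta/\eta$, which is at most $\theta_0/8=r_0/4$ for small $c_0$. ∎

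### B.2 Proof of Lemma 6.2

Fix $k$, $\mathbf v\in\mathcal V_k$ and $T\in\mathcal T$, and write $r=r_k$. The model is invariant under $\mathbf x^*\mapsto-\mathbf x^*$, so we may assume $\chi:=\mathbf v^\top\mathbf x^*\ge1/2$. Note that $\|\Pi_{\mathbf v}\mathbf x^*\|\le r$. Define
$$\mathbf b_i=w_i\mathbf v+\Pi_{\mathbf v}\mathbf a_i,\qquad \mathbf q=r\chi\mathbf v+\Pi_{\mathbf v}\mathbf x^*,\qquad \mathbf G=\frac1m\sum_iT_i\mathbf b_i,\qquad V=\frac1m\sum_iT_i^2.$$
Let $\mathbf G^0$, $V^0$ and $F^0$ be the corresponding quantities for clean data.

The pair $(s_i,\mathbf b_i)$ is an orthogonal transform of $(\zeta_i,\mathbf a_i)$, so it is standard Gaussian. Moreover,

$$\mathbf a_i^\top\mathbf x^*=\rho_r\chi s_i+\mathbf b_i^\top\mathbf q. \tag{B.3}$$

Hence $\Pi_{\mathbf q}\mathbf b_i$ is independent of $(y_i^0,s_i)$. Conditionally on all these pairs, $\Pi_{\mathbf q}\mathbf G^0$ is a centered Gaussian vector with covariance $V^0\Pi_{\mathbf q}/m$. So $\|\Pi_{\mathbf q}\mathbf G^0\|\le4\sqrt{\kappa V^0}$ with probability at least $1-e^{-4n}$. We take a union bound over $k$, $\mathbf v$ and $T$.

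The matrix with rows $\mathbf b_i^\top$, $i\in S$, has norm at most
$$2\|\mathbf A_S\Pi_{\mathbf x^*}\|+2r\|\mathbf A_S\mathbf x^*\|+\|\boldsymbol\zeta_S\|\lesssim\sqrt{\beta m},$$
because $r\le\theta_0$. Since $|T|\le\lambda$ and $\lambda\beta=\kappa$, we obtain

$$\|\mathbf G-\mathbf G^0\|+|V-V^0|+|F-F^0|\lesssim\kappa. \tag{B.4}$$

Thus $\mathbf e=\Pi_{\mathbf q}\mathbf G$ satisfies $\|\mathbf e\|\le C(\kappa+\sqrt{\kappa V})\le V/192+C'\kappa$. Set $C_1=24C'$. If $F(T)=\mathbf v^\top\mathbf G-V/8\ge C_1\kappa$, then $\|\mathbf e\|\le\mathbf v^\top\mathbf G/24$.

Since $\mathbf G-\mathbf e$ is parallel to $\mathbf q$,
$$\widetilde{\mathbf v}-\frac{\mathbf x^*}\chi=\frac1{\mathbf v^\top\mathbf G}\Big(r\,\Pi_{\mathbf v}\mathbf e-(\mathbf v^\top\mathbf e)\frac{\Pi_{\mathbf v}\mathbf x^*}\chi\Big).$$
The right side has norm at most $3r/24=r_{k+1}/4$. Both $\widetilde{\mathbf v}$ and $\mathbf x^*/\chi$ have norm at least one, so normalizing them does not increase their distance. Hence $[\widetilde{\mathbf v}]_{r_{k+1}}\in\mathcal V_{k+1}$. ∎

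### B.3 Proof of Lemma 6.3

Write $h=h_\theta$. By (B.2), $\ell|f_y'|\le f_y+(|h|-1)_+f_y$. Grönwall's inequality gives
$$f_y(s\pm\ell)\le e\,f_y(s)+e\int_0^1\big[(|h|-1)_+f_y\big](s\pm u\ell)\,du.$$
Multiply by $T_\theta(y,s)^2\varphi(s)$ and integrate over $s$ and $\mu(dy)$. By (B.2), the left side becomes $e^{-1/2}\mathbb E[T_\theta^2e^{\pm g}]$. In the last term, use $T_\theta^2\le\lambda^2$, change variables, and use $\varphi(s\mp u\ell)\le e^{\ell|s|}\varphi(s)$. This yields
$$\mathbb E[T_\theta^2e^{|g|}]\lesssim\mathbb ET_\theta^2+\lambda^2\,\mathbb E\big[(|h|-1)_+e^{\ell|s|}\big].$$

On $\{|s|\le4/\theta\}$ the exponential is bounded and $\lambda^2(|h|-1)_+\le N(h)$. This region contributes $O(\Psi(\theta))$. By Cauchy–Schwarz, its complement contributes at most
$$\lambda^2\,\mathbb E\big[e^{\ell|s|};\,|s|>4/\theta\big]\lesssim\lambda^2e^{-4/\theta^2}\le\kappa.\qquad∎$$

### B.4 Proof of Lemma 6.4

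Fix such $k$ and $\mathbf v$, and keep the notation of Section B.2. By (3.1) and (B.3), the triple $(s_i,z_i,y_i^0)$ follows the scalar experiment with $\rho_\theta=\rho_\sigma\rho_r\chi$. Since $\sigma\le r$ and $1-\chi^2\le r^2$, we have $r\le\theta\le\sqrt3\,r\le\theta_0$. In particular, $\Psi(\theta)>C_0\kappa$.

We drop the index $i$. The variable $w$ is independent of $s$, and its correlation with $g$ is $a=\rho_\sigma r\chi/\theta\ge1/2$. So $w=ag+\sqrt{1-a^2}\,g'$, where $g'$ is standard normal and independent of $(s,g,y^0)$.

Choose $T\in\mathcal T$ with $\mathbb E|T-T_\theta|\le\kappa^2$. By Cauchy–Schwarz, $\mathbb E[|T-T_\theta|e^{|w|}]\lesssim\kappa$. Let $X=Tw-T^2/8$, so that $|X|\le|T|(|w|+1)$. Using Lemma 6.3,
$$\mathbb EX\ge\tfrac38\Psi(\theta)-C\kappa,\qquad \mathbb E[X^2e^{|X|/2}]\lesssim\mathbb E[T^2e^{|w|}]\lesssim\Psi(\theta)+\kappa.$$
Since $e^{-x}\le1-x+x^2e^{|x|}$, a small universal $u>0$ satisfies
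$$\mathbb Ee^{-uX}\le\exp\{-u(\Psi(\theta)/4-C\kappa)\}.$$

Chernoff's bound gives $F^0(T)\ge\Psi(\theta)/4-(C+4/u)\kappa$ with probability at least $1-e^{-4n}$. By (B.4), this implies $F(T)\ge C_1\kappa$ if $C_0$ is large enough. A union bound over $k$ and $\mathbf v$ finishes the proof. ∎

### B.5 Proof of Lemma 6.5

Draw $\mathbf x^*=\rho_R\mathbf e_1+R\mathbf u$, with $\mathbf u$ uniform on the unit sphere of $\mathbf e_1^\perp$. Put
$$s_i=\mathbf a_i^\top\mathbf e_1,\qquad \bar{\mathbf a}_i=\Pi_{\mathbf e_1}\mathbf a_i,\qquad g_i=\bar{\mathbf a}_i^\top\mathbf u.$$
An estimate with error at most $R/4$ determines $\mathbf u$ to within $1/4$, because its first coordinate fixes the sign. We show that the probability of this, averaged over $\mathbf u$, is at most $C\varepsilon+C/n$.

For a given sample, let $p$ and $q$ be densities of $W_{\rho_Rs+Rg}$ and $W_{\rho_Rs}$, and let $D$ be their divergence.

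*Case 1: $\alpha\ge\kappa$.* Put
$$b=\mathrm{clip}_{\lambda q/2}(p-q),\qquad \widetilde p=q+b-q\int b.$$
Then $\widetilde p$ is a probability density. Using $\int(p-q)=0$ and (C.2),
$$\mathrm{KL}(\widetilde p\,\|\,q)\le\int\frac{b^2}q\le3D,\qquad \int|p-\widetilde p|\le2\int|p-q-b|\le\frac{12D}\lambda.$$

Independently for each $i$, the adversary couples $y_i^0$ maximally with $\widetilde y_i\sim\widetilde p$. It corrupts the set $S=\{i:\widetilde y_i\ne y_i^0\}$ if (3.2) holds, and otherwise does nothing. We have
$$\mathbb E\sum_{i\in S}(1+R^2s_i^2+g_i^2)\lesssim m\mathcal I(R)/\lambda\le2\varepsilon\alpha m.$$
So with probability at least $1-C\varepsilon$, both $|S|$ and $\sum_{i\in S}(\rho_Rg_i-Rs_i)^2$ are at most $\alpha m$. The latter sum controls $\mathbf A_S$ in the one direction of $\mathrm{span}(\mathbf e_1,\mathbf u)$ orthogonal to $\mathbf x^*$. The other $n-2$ coordinates are independent of $S$. By Lemma C.1, (3.2) holds with probability at least $1-C\varepsilon-e^{-n/2}$.

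On that event the data are $(\mathbf A,\widetilde{\mathbf y})$. The mutual information between $\mathbf u$ and $(\mathbf A,\widetilde{\mathbf y})$ is at most $m\,\mathbb E\,\mathrm{KL}(\widetilde p\|q)\le3\varepsilon n$. Every ball of radius $1/4$ has prior mass at most $e^{-cn}$, so Lemma C.2 gives the claim.

*Case 2: $\alpha<\kappa$.* Now $\lambda>1/2$, and we use no corruption. The mutual information may be infinite, so we first reveal the few samples responsible for this. Flag sample $i$ with probability $(p-2q)_+/p$, evaluated at $y_i$, and let $E$ be the flagged set. By (C.2), $\int(p-2q)_+\le6D$. Hence, with probability at least $1-C\varepsilon$,

$$|E|\le n/16,\qquad \sum_{i\in E}g_i^2\le n/16. \tag{B.5}$$

The variables $s_i,g_i,y_i$ and the flags are jointly independent of $\mathbf u$. Given these and $\mathbf u$, each $\bar{\mathbf a}_i$ equals $g_i\mathbf u$ plus an independent standard Gaussian vector orthogonal to $\mathbf e_1$ and $\mathbf u$.

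Let $\mathcal F$ be generated by all $s_i$, $y_i$ and flags, together with $(g_i,\bar{\mathbf a}_i)_{i\in E}$. Let $H=\mathrm{span}\{\bar{\mathbf a}_i:i\in E\}$. Then $\mathcal F$ determines the projection of $\mathbf u$ onto $H$. By rotation invariance, the remaining component is conditionally uniform on a sphere in $\mathbf e_1^\perp\cap H^\perp$.

Under (B.5), Lemma C.1 shows that the flagged rows have least singular value at least $\sqrt n/2$, with probability at least $1-e^{-cn}$. The projection of $\mathbf u$ onto $H$ then has norm at most $1/2$. So on an $\mathcal F$-measurable event of probability at least $1-C\varepsilon-e^{-cn}$, every ball of radius $1/4$ has conditional mass at most $e^{-cn}$.

It remains to bound the information in the unflagged rows. An unflagged measurement has subprobability density $p^\flat=\min\{p,2q\}$. Comparing each unflagged row with a standard Gaussian vector gives
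$$I\big(\mathbf u;(\bar{\mathbf a}_i)_{i\notin E}\mid\mathcal F\big)\le m\,\mathbb E\int p^\flat\log\frac{p^\flat}{\mathbb E_gp^\flat}\le m\,\mathbb E\int\Big(p^\flat\log\frac{p^\flat}q-p^\flat+q\Big).$$
The second inequality holds because $q$ does not depend on $g$. The last integrand is at most $(p^\flat-q)^2/q\le6\Lambda(p,q)$, so the information is at most $6\varepsilon n$. Applying Lemma C.2 conditionally on $\mathcal F$ gives the claim. ∎

### B.6 Proof of Lemma 6.6

Let $M=R/\sigma$ and $\omega=\rho_Rs+Rg$. The law $W_\omega$ has the density $f_y(\omega)$ of the scalar experiment at $\theta=\sigma$. Fix $y$ and $s$, and put
$$t(g)=\frac{f_y(\omega)}{f_y(\rho_Rs)}-1,\qquad h=h_\sigma(y,\omega).$$
Then $t(0)=0$, and $|t'|\le M(1+t)|h|$ by (B.2).

The measure $\nu(dg)=(1+g^2)\varphi(g)\,dg$ satisfies $\nu([u,\infty))\lesssim(1+u^2)\varphi(u)$ for $u\ge0$. By Fubini's theorem, $\int|H|\,d\nu\lesssim\int|H'|\,d\nu$ for every locally Lipschitz $H$ with $H(0)=0$. Apply this to $H=N(t)$, and then use (C.1) and $(1+t)\min\{|t|,\lambda\}^2\le2N(t)$. For any $B\ge1$,
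$$\int N(t)\,d\nu\le CM\int(1+t)\min\{|t|,\lambda\}|h|\,d\nu\le\frac{2CM}B\int N(t)\,d\nu+CMB\int(1+t)N(h)\,d\nu.$$
The left side is finite, since $f_y\le1/(\sigma\varphi)$ and $R\le1/2$. Choose $B=4CM$ and absorb the first term.

Now multiply by $f_y(\rho_Rs)$, and integrate against $\mu(dy)$ and $(1+R^2s^2)\varphi(s)\,ds$. By (C.2),
$$\mathcal I(R)\lesssim M^2\,\mathbb E\big[(1+R^2s^2)(1+g^2)N(h)\big]\lesssim M^2\,\mathbb E\big[(1+R^4\omega^4)N(h)\big].$$
For the last step, note that $b=\rho_Rg-Rs$ is standard normal and independent of $(\omega,y)$, and that $R|s|$ and $|g|$ are at most $R|\omega|+|b|$.

The region $|\omega|\le4/\sigma$ contributes $O(M^6\Psi(\sigma))$. On its complement we use $N(h)\le\lambda|h|$, which gives a contribution
$$\lesssim M^2\lambda e^{-4/\sigma^2}\le M^2\lambda\beta^3\sigma^2\le\beta^2\kappa.\qquad∎$$

### B.7 Proof of Lemma 6.7

In a monotone channel, the mean of any bounded nondecreasing function under $P_t$ is nondecreasing in $t$. Let $T$ be nondecreasing with $|T|\le\lambda\le1$, and put $\psi(t)=\int T\,dP_t$. Both $2T+T^2$ and $2T-T^2$ are nondecreasing, so

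$$\Big|\int T^2dP_t-\int T^2dP_{t'}\Big|\le2|\psi(t)-\psi(t')|. \tag{B.6}$$

For $t<t'$ with densities $p,p'$, let $T_{t,t'}$ be a nondecreasing version of $\mathrm{clip}_\lambda\frac{p'-p}{p'+p}$. For this function,

$$\int T_{t,t'}^2\,d(P_t+P_{t'})\le\psi(t')-\psi(t)=D(P_t,P_{t'}). \tag{B.7}$$

*First inequality.* In the scalar experiment at $r$, put $a=\rho_r|s|/r$. Define $T(y,s)=\mathrm{sgn}(s)\,T_{jr,(j+1)r}(y)$ when $a\in[j,j+1)$ with $1\le j\le4/r^2$, and $T=0$ otherwise.

Fix $s$ in such a cell, and let $\pi$ be the Stieltjes measure of $u\mapsto\psi(ru)$. Then
$$\mathbb E[Tg\mid s]=\int k(u)\,\pi(du),\qquad k(u)=\varphi(u-a)-\varphi(u+a)=\varphi(u-a)(1-e^{-2ua}).$$
Since $k\gtrsim1$ on $[j,j+1]$, (B.7) gives $\mathbb E[Tg\mid s]\gtrsim d_j$. Gaussian tail bounds give
$$\mathbb P\{|a+g|\ge u\}\lesssim\varphi(u-a)\lesssim k(u)\qquad(u\ge j),$$
$$\mathbb P\{|a+g|\le u\}\lesssim\min\{u,1\}\,\varphi(u-a)\lesssim k(u)\qquad(0\le u\le j).$$
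Together with (B.6) and (B.7), these imply
$$\mathbb E[T^2\mid s]\le d_j+2\,\mathbb E_g\big|\psi(r|a+g|)-\psi(jr)\big|\lesssim\mathbb E[Tg\mid s].$$

By (C.1), $\mathbb E[Tg]=\mathbb E[Th_r]\le\mathbb ET^2/B+B\Psi(r)$. A large constant $B$ therefore gives $\Psi(r)\gtrsim\mathbb E[Tg]$. Cell $j$ has probability $\gtrsim r\varphi(jr)$ for $j\le4/r^2$, so $\mathbb E[Tg]\gtrsim\Delta(r)$.

*Second inequality.* We first claim that

$$D(P_t,P_{t'})\le12\,D(P_a,P_b)\qquad\text{for }a\le t<t'\le b. \tag{B.8}$$

Take $T=T_{t,t'}$ and $X=\psi(b)-\psi(a)\ge D(P_t,P_{t'})$. By (B.6) and (B.7), $\int T^2d(P_a+P_b)\le3X$. Applying (C.1) with $B=6$ under the measure $P_a+P_b$ gives $X\le X/2+6D(P_a,P_b)$. This proves (B.8).

Let $\omega=\rho_rs+rg$. Enclose $|\omega|$ and $\rho_r|s|$ in the smallest interval with endpoints in $r\mathbb Z$. It contains at most $|g|+2$ cells. On the event $\max\{|s|,|\omega|\}\le4/r$, (B.8) and repeated use of (C.3) give
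$$D(P_{|\omega|},P_{\rho_r|s|})\lesssim6^{|g|}\sum_{0\le j\le4/r^2}d_j\,\mathbf 1\big\{\big|\rho_r|s|-jr\big|\le(|g|+1)r\big\}.$$
Given $g$, the $j$th indicator has probability $\lesssim(|g|+1)e^{4|g|}\,r\varphi(jr)$. Also $1+r^2s^2\le17$ on this event. So the event contributes $O(\Delta(r)+rd_0)$ to $\mathcal I(r)$.

On the complement, $D\le2\lambda$ and Cauchy–Schwarz give a contribution $\lesssim\lambda e^{-4/r^2}\le\beta^2\kappa$. ∎

## C Additional Auxiliary Lemmas

**Lemma C.1** (Davidson and Szarek, 2001). Let $\mathbf B$ be a standard Gaussian $k\times l$ matrix with $k\le l$, and let $t\ge0$. Each of the bounds $\|\mathbf B\|\le\sqrt l+\sqrt k+t$ and $s_{\min}(\mathbf B)\ge\sqrt l-\sqrt k-t$ holds with probability at least $1-e^{-t^2/2}$.

**Lemma C.2** (Fano's inequality). Suppose that every ball of radius $b$ has probability at most $e^{-H}$ under the law of $\mathbf u$. Then every estimator based on data $X$ satisfies
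$$\mathbb P\{\|\widehat{\mathbf u}-\mathbf u\|\le b\}\le\frac{I(\mathbf u;X)+\log2}H.$$

*Proof.* Apply the data processing inequality to the indicator of success, comparing the joint law with the product of its marginals. ∎

**Lemma C.3.** For $0\le a\le\lambda$, $B\ge1$, $b,p,q,o\ge0$ and integrable $X$,

$$ab\le a^2/B+BN(b), \tag{C.1}$$
$$\Lambda(p,q)\le\min\{(p-q)^2/q,\ \lambda|p-q|\}\le3\Lambda(p,q), \tag{C.2}$$
$$\Lambda(p,q)\le6\max\{\Lambda(p,o),\Lambda(o,q)\}, \tag{C.3}$$
$$\mathbb EN(X)\ge N(\mathbb E|X|)/2. \tag{C.4}$$

For $q>0$, the middle term of (C.2) equals $qN(p/q-1)$.

*Proof.* For (C.1), separate the cases $b\le a/B$ and $b>a/B$. For (C.2), separate $p\le2q$ and $p>2q$. For (C.3), note that $\Lambda$ increases as one argument moves away from the other. Replacing either argument by $(p+q)/2$ loses a factor of at most 6, and this midpoint lies between $o$ and one of $p,q$. For (C.4), apply Jensen's inequality to Huber's convex function, which lies between $N$ and $2N$. ∎

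**Lemma C.4.** Let $\theta,\theta'\le1/2$. The total variation distance between the laws of $(y,s)$ at $\theta$ and $\theta'$ is $O(|\log(\theta/\theta')|)$. So is $\mathbb E|T_\theta-T_{\theta'}|$, computed at $\theta$.

*Proof.* Let $p_\theta$ be the density of $(y,s)$, and put $g=(z-\rho_\theta s)/\theta$. The functions $p_\theta$ and $p_\theta h_\theta$ are obtained by applying the channel to $\varphi(s)\varphi(g)/\theta$ and $g\varphi(s)\varphi(g)/\theta$, viewed as functions of $(z,s)$. Since $\partial_\theta g=s/\rho_\theta-g/\theta$, these two functions have $\theta$-derivatives of $L^1$ norm $O(1/\theta)$. Applying the channel does not increase $L^1$ norms.

Finally, $p_\theta T_\theta=\mathrm{clip}_{\lambda p_\theta}(p_\theta h_\theta)$ is 1-Lipschitz in each of $p_\theta$ and $p_\theta h_\theta$, and
$$p_\theta|T_\theta-T_{\theta'}|\le|p_\theta T_\theta-p_{\theta'}T_{\theta'}|+|p_\theta-p_{\theta'}|.\qquad∎$$
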